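# The Exact Minimax Simple Regret in Two-Armed Location-Shift Models with Unknown Noise Shape

Claude

*Autonomous unpublished manuscript*

## Abstract

This study determines the asymptotic minimax simple regret of two-armed fixed-budget best-arm identification when the outcomes are $\mu_a+\sigma_a\varepsilon$ and the means, the standard deviations, and the law of the noise $\varepsilon$ are unknown. The noise law may change with the budget $T$ and needs no density, symmetry, or moment beyond the second. We prove that the minimax regret, multiplied by $\sqrt T$, is
$$\max\Big\{0.16997\ldots\times(\sigma_1+\sigma_2),\ \frac{|\sigma_1-\sigma_2|}{\sqrt{2e}}\Big\}.$$
Hence Gaussian noise is least favorable exactly when the larger standard deviation is at most $2.31\ldots$ times the smaller one. Beyond this ratio, the worst case is a rare event that usually goes unobserved. A Neyman allocation that shares outliers between the arms attains the bound at every ratio, whereas comparing sample means under the true Neyman allocation attains it at none. If the ratio is known, the result covers all finite-variance noise laws. If it is unknown, we exclude only laws whose mean absolute deviation is $O(T^{-1/2})$, and we show that some such exclusion is necessary. The main tool is a sharp tail inequality for infinitely divisible laws that treats the Gaussian and jump variances separately.

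## 1 Introduction

In fixed-budget best-arm identification (BAI), an experimenter draws $T$ outcomes from two treatment arms and then recommends the arm believed to have the larger mean. The Neyman allocation draws the arms in proportion to their standard deviations. Kato (2024) asks whether it is minimax optimal for the simple regret, with the exact constant, in location-shift models with unknown variances and no locality restriction.

Kato's model requires the Fisher information to equal the inverse variance. For a translation family, this is the equality case of the Cramér–Rao inequality, which forces normality. We remove the requirement and ask how far the optimality extends when the worst case is also taken over the shape of the noise.

We make two contributions. First, we give a lower bound showing that the Gaussian constant cannot be attained once the variances are sufficiently unequal. Second, we construct an algorithm that matches this bound for all variances at once, which locates the transition exactly.

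Section 2 defines the algorithm, Section 3 gives the lower bound, and Section 4 gives the upper bound. Section 5 proves the tail inequality. Section 6 shows that sample means do not suffice and that the condition on the noise cannot be dropped.

### 1.1 Problem setting

Arm $a\in\{1,2\}$ has the potential outcome
$$Y(a)=\mu_a+\sigma_a\varepsilon,\qquad \varepsilon\sim F,$$
where $\mu\in\mathbb R^2$, $\sigma\in(0,\infty)^2$, and $F$ has mean zero and variance one. An algorithm $\pi$, which may be randomized and may depend on $T$, has two phases.

1. **Allocation phase.** In round $t=1,\dots,T$, it selects an arm $A_t$ from the past data and observes $Y_t=\mu_{A_t}+\sigma_{A_t}\varepsilon_t$, where the $\varepsilon_t$ are i.i.d. with law $F$.
2. **Recommendation phase.** It returns an arm $\hat a_T$.

With $\Delta=\mu_1-\mu_2$, the simple regret is
$$\mathrm{Regret}_{\mu,\sigma,F}(\pi)=|\Delta|\,\mathbb P\big(\mu_{\hat a_T}<\max_a\mu_a\big).$$

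**Notation.** The Neyman ratio is $w_a=\sigma_a/(\sigma_1+\sigma_2)$, and $\rho=w_1-w_2$. We write $G$ for a standard normal variable, with distribution function $\Phi$ and density $\varphi$. The Gaussian and Poisson constants are
$$c_G=\max_{h>0}h\Phi(-h)=0.16997\ldots,\qquad c_P=\max_{h>0}he^{-h^2}=\frac1{\sqrt{2e}}=0.42888\ldots$$

### 1.2 Content of the paper

Define
$$C^*(\sigma)=\max\{c_G(\sigma_1+\sigma_2),\ c_P|\sigma_1-\sigma_2|\}.$$
Theorem 3.3 shows that an algorithm that is not tuned to the overall scale of the outcomes has worst-case regret at least $(C^*(\sigma)-o(1))/\sqrt T$. Theorem 4.1 shows that one algorithm attains this for every $\sigma$. The two terms of $C^*$ are equal when
$$\frac{\max_a\sigma_a}{\min_a\sigma_a}=\frac{c_P+c_G}{c_P-c_G}=2.31\ldots$$

The second term arises because an unobserved rare event shifts the mean of arm $a$ in proportion to $\sigma_a$, and therefore shifts the gap in proportion to $\sigma_1-\sigma_2$. The difficult step is to show that no combination of Gaussian noise and rare events is worse than both extremes.

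### 1.3 Related work

The constant $c_G$ is familiar from treatment choice in Gaussian limit experiments (Hirano and Porter, 2009). Adusumilli (2022) proves that the Neyman allocation is minimax among adaptive designs under local asymptotics, with constant $c_G(\sigma_1+\sigma_2)$. The Gaussian part of our lower bound is his argument. Local asymptotics fix a reference law before $T$ grows, so they do not detect the second term of $C^*$.

The December 2024 version of Kato (2024) states the constant $(\sigma_1+\sigma_2)/\sqrt e$. Our class contains the Gaussian model, and $C^*(\sigma)<(\sigma_1+\sigma_2)/\sqrt{2e}$. Our result therefore improves the upper bound stated there and shows that the accompanying lower bound cannot hold.

For a fixed smooth shape, rank and adaptive procedures do at least as well as in the Gaussian case (Chernoff and Savage, 1958; Stone, 1975). Athey et al. (2023) use a common shape to analyze experiments with thick tails. These guarantees are pointwise in the shape. Hiding part of a mean in a rare event goes back to Bahadur and Savage (1956), and Devroye et al. (2016) use this device under a variance constraint.

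Li and Prokhorov (2024) maximize the expected positive part of a centered i.i.d. sum over two-point laws and state that the maximum is optimal among all laws. Its normalized limit is $c_P$, which corresponds to the case $\alpha=0$ of Lemma 4.3. We do not use their result, and it would charge Gaussian variance at the rate $c_P$ instead of $c_G$. Varying the Lévy measure to find extremal laws is a method used by Pinelis (2015) for moment inequalities.

## 2 The Neyman allocation with pooled tails

The algorithm $\pi^{\mathrm{PT}}$ has one tuning sequence $\ell=\ell_T\to\infty$.

### 2.1 Allocation phase

Let $k=\lceil T/\ell\rceil$. Draw a pilot sample $Y_{a,1},\dots,Y_{a,2k}$ from each arm. Let $\hat m_a$ be its mean, and put
$$\hat g_a=\frac1k\sum_{j=1}^k|Y_{a,2j}-Y_{a,2j-1}|.$$
Let $\hat w_1$ be the projection of $\hat g_1/(\hat g_1+\hat g_2)$ onto $[1/\ell,1-1/\ell]$, with $0/0=1/2$, and let $\hat w_2=1-\hat w_1$. If the Neyman ratio is known, set $\hat w=w$ instead.

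Of the remaining $n=T-4k$ rounds, give $n_1=\lfloor\hat w_1n\rfloor$ to arm 1 and $n_2=n-n_1$ to arm 2. We call these observations the main sample.

### 2.2 Recommendation phase

The residual of an outcome $Y$ from arm $a$ is $U=(Y-\hat m_a)/\hat w_a$. Let $L$ be the largest absolute residual in the two pilot samples, and define the tail part
$$r(U)=\operatorname{sign}(U)(|U|-L)_+.$$
Let $\bar Y_a$ and $\bar r_a$ be the averages of $Y$ and $r(U)$ over the main sample of arm $a$. The algorithm recommends arm 1 if and only if
$$\hat\Delta=\bar Y_1-\bar Y_2-2\hat w_1\hat w_2(\bar r_1-\bar r_2)\ge0.$$
Equivalently, in each arm's mean it replaces $\bar r_a$ by the pooled average $\hat w_1\bar r_1+\hat w_2\bar r_2$. An outlier in one arm thus counts as evidence about both.

## 3 Statistical models and lower bounds

### 3.1 Location-shift models with unknown shape

**Definition 3.1.** Given a sequence $\eta_T\ge0$ tending to zero, let $\mathcal F_T$ be the set of laws with mean zero, variance one, and $\mathbb E|\varepsilon|\ge\eta_T$. Put
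$$R_T(\pi,\sigma)=\sqrt T\sup_{\mu\in\mathbb R^2,\,F\in\mathcal F_T}\mathrm{Regret}_{\mu,\sigma,F}(\pi),\qquad R(\pi,\sigma)=\limsup_{T\to\infty}R_T(\pi,\sigma).$$

For $\eta_T=0$, the class consists of all standardized laws. For any choice of $\eta_T$, every fixed standardized law eventually belongs to it.

### 3.2 Minimax lower bound

**Definition 3.2.** An algorithm is *scale-consistent* at $\sigma$ if $R(\pi,s\sigma)\to0$ as $s\downarrow0$.

This holds for every algorithm with a guarantee of the form $R(\pi,\sigma)\le C(\sigma_1+\sigma_2)$ for all $\sigma$. It also holds if $R(\pi,\sigma)<\infty$ and the algorithm does not depend on the unit of measurement.

**Theorem 3.3 (Lower bounds).** If $\pi$ is scale-consistent at $\sigma$, then
$$\liminf_{T\to\infty}R_T(\pi,\sigma)\ge C^*(\sigma),$$
even if $\pi$ knows the Neyman ratio. Every algorithm, even one that knows $\sigma$, satisfies
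$$\liminf_{T\to\infty}R_T(\pi,\sigma)\ge\max\{c_G(\sigma_1+\sigma_2),\ \tfrac12c_P|\sigma_1-\sigma_2|\}.$$

By the second bound, even exact knowledge of the variances does not restore the Gaussian constant when the ratio of standard deviations exceeds $8.65$.

### 3.3 Proof of the minimax lower bound

**Gaussian noise.** Take $F=N(0,1)$ and $\mu=\pm h(\sigma_1,-\sigma_2)/\sqrt T$. Put $X_t=Y_t/\sigma_1$ if $A_t=1$, and $X_t=-Y_t/\sigma_2$ otherwise. Under any algorithm, the $X_t$ are i.i.d. $N(\pm h/\sqrt T,1)$. Together with the algorithm's independent random seed, they determine the data.

By the Neyman–Pearson lemma, the average of the two error probabilities is at least $\Phi(-h)$. Maximizing over $h$ gives the bound $c_G(\sigma_1+\sigma_2)$.

**Rare events.** Assume $\sigma_1>\sigma_2$. Fix $s\in(0,1)$ and $d\ge0$. Let $P^0$ be the Gaussian instance with means $\mu^0=(d/\sqrt T,0)$ and standard deviations $s\sigma$. With $q=1/(2T)$ and $B\sim\mathrm{Bernoulli}(q)$ independent of $G$, put
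$$\varepsilon^\pm=sG\pm\sqrt{1-s^2}\,\frac{B-q}{\sqrt{q(1-q)}}.\tag{1}$$
These variables are standardized and satisfy $\mathbb E|\varepsilon^\pm|\ge s\mathbb E|G|$, so their laws lie in $\mathcal F_T$ for large $T$. Let $P^\pm$ have noise $\varepsilon^\pm$, standard deviations $\sigma$, and means
$$\mu_a^\pm=\mu_a^0\pm\sigma_a\sqrt{(1-s^2)q/(1-q)}.$$
Given $B=0$, an outcome under $P^\pm$ has the same law as under $P^0$. Hence, for $j=1,2$,
$$P^\pm(\hat a_T=j)\ge(1-q)^TP^0(\hat a_T=j),\qquad (1-q)^T\to e^{-1/2}.$$
Moreover,
$$\sqrt T(\mu_1^\pm-\mu_2^\pm)\to d\pm(\sigma_1-\sigma_2)\sqrt{(1-s^2)/2}.$$

For an arbitrary algorithm, take $d=0$. Some arm is recommended with $P^0$-probability at least $1/2$, and it is the wrong arm under one of $P^\pm$. Letting $T\to\infty$ and then $s\to0$ gives $\frac12c_P(\sigma_1-\sigma_2)$.

For a scale-consistent algorithm, take $d=\sqrt{R(\pi,s\sigma)}$. This is positive by the Gaussian bound and tends to zero with $s$. The definition of $R$ gives $\limsup_TP^0(\hat a_T=2)\le d$. For small $s$, arm 1 is the wrong arm under $P^-$, so
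$$\liminf_TR_T(\pi,\sigma)\ge\Big((\sigma_1-\sigma_2)\sqrt{(1-s^2)/2}-d\Big)e^{-1/2}(1-d).$$
Letting $s\to0$ gives $c_P(\sigma_1-\sigma_2)$. ∎

## 4 Upper bound and minimax optimality

**Theorem 4.1.** Assume one of the following:

- (a) The Neyman ratio is unknown, $\eta_T\sqrt T\to\infty$, and $\ell_T=o(\eta_T\sqrt T)$.
- (b) The Neyman ratio is known, $\eta_T=0$, and $\ell_T=o(\sqrt T)$.

Then $R(\pi^{\mathrm{PT}},\sigma)\le C^*(\sigma)$ for every $\sigma\in(0,\infty)^2$.

For example, $\ell_T=\log T$ covers all noise laws with $\mathbb E|\varepsilon|\ge(\log T)^2/\sqrt T$, without any knowledge of the variances.

**Corollary 4.2 (Asymptotic minimax optimality).** In either setting,
$$\inf_\pi\ \sup_{s>0}\frac{R(\pi,s\sigma)}s=C^*(\sigma),$$
where the infimum is over all algorithms, and $\pi^{\mathrm{PT}}$ attains it.

Indeed, an algorithm for which the supremum is finite is scale-consistent, so Theorem 3.3 applies.

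The proof of Theorem 4.1 rests on the following inequality, proved in Section 5.

**Lemma 4.3.** Let $J$ be infinitely divisible with mean zero and variance $\beta^2$, and independent of $G$. For all $\alpha\ge0$ and $t>0$,
$$t\,\mathbb P(\alpha G+J\ge t)\le\sqrt{c_G^2\alpha^2+c_P^2\beta^2}.$$

Both constants are best possible. For $c_G$, take $J=0$. For $c_P$, take $\alpha=0$, $t=1/2$, and $J=1/2-N$ with $N\sim\mathrm{Poisson}(1/2)$.

We also use the classical limit theorem for triangular arrays (Billingsley, 1995, Section 28). Suppose each row consists of independent centered variables $X_{T,i}$, the total variances are bounded, and the largest variance tends to zero. If the measures $\sum_ix^2\,\mathbb P(X_{T,i}\in dx)$ converge vaguely to $\alpha^2\delta_0+x^2\nu(dx)$, then $\sum_iX_{T,i}$ converges in law to $\alpha G+J$. Here $J$ is independent of $G$, centered, and infinitely divisible, with Lévy measure $\nu$ and variance $\int x^2d\nu$.

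**Proof of Theorem 4.1.** The algorithm does not depend on the unit of measurement, so assume $\sigma_a=w_a$. Fix any sequence of means and laws $F_T\in\mathcal F_T$. Constants $C$ below depend only on $w$.

*Step 1: the estimated ratio.* In setting (a), let $g=\mathbb E|\varepsilon-\varepsilon'|$, where $\varepsilon'$ is an independent copy of $\varepsilon$. Jensen's inequality gives $g\ge\eta_T$. Before projection,
$$g(\hat w_1-w_1)=\hat w_2(\hat g_1-w_1g)-\hat w_1(\hat g_2-w_2g).$$
We have $\|\hat g_a-w_ag\|_2\le w_a\sqrt{2/k}$, and for large $T$ the projection cannot increase the error. Therefore
$$\|\hat w_1-w_1\|_2\le\frac{\sqrt{2/k}}{\eta_T}\to0,\qquad \mathbb E\frac1{\hat w_a}\le\frac2{w_a}+\frac{C\ell}{k\eta_T^2}\le C.\tag{2}$$
In setting (b), $\hat w=w$.

*Step 2: the bias.* Let $u_a$ be the mean of the pilot noise of arm $a$. A fresh noise value $\varepsilon$ gives the residual $U_a=w_a(\varepsilon-u_a)/\hat w_a$ in arm $a$. Given the pilot, the bias of $\hat\Delta$ is
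$$b=-2\hat w_1\hat w_2\,\mathbb E_\varepsilon[r(U_1)-r(U_2)].$$
Both $r(U_1)$ and $r(U_2)$ vanish if $\varepsilon$ lies between the smallest and largest pilot noise of each arm. Let $\omega$ be the conditional probability that it does not. Exchangeability gives $\mathbb E\omega\le4/(2k+1)$.

The function $r$ is 1-Lipschitz, and
$$\hat w_1\hat w_2|U_1-U_2|\le|\hat w_1-w_1||\varepsilon|+|u_1|+|u_2|.$$
The Cauchy–Schwarz inequality gives $|b|\le2\sqrt\omega\,(|\hat w_1-w_1|+|u_1|+|u_2|)$. Applying it again,
$$\sqrt T\,\mathbb E|b|\le C\sqrt{T/k}\,\big(\|\hat w_1-w_1\|_2+k^{-1/2}\big)\to0.\tag{3}$$
The right side is $O(\ell/(\eta_T\sqrt T))$ in setting (a) and $O(\ell/\sqrt T)$ in setting (b).

*Step 3: the fluctuation.* Let $\Pi_a$ be the projection onto $I_a=[u_a-L\hat w_a/w_a,\ u_a+L\hat w_a/w_a]$. Then
$$W_T:=\sqrt T(\hat\Delta-\Delta-b)=\sum_{a=1}^2\frac{\sqrt T\,w_a}{n_a}\sum_{i=1}^{n_a}f_a(\varepsilon_{a,i}),$$
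where $\varepsilon_{a,i}$ are the main-sample noises, and $f_1,f_2$ are the centered versions, under $F_T$, of
$$x-2\hat w_2(x-\Pi_1x)\qquad\text{and}\qquad-x+2\hat w_1(x-\Pi_2x).$$
Each $f_a$ has slope $\pm1$ inside $I_a$ and slope $\hat\rho=\hat w_1-\hat w_2$ outside it. It is therefore 1-Lipschitz and has variance at most one. By (2), $\mathbb EW_T^2\le C$.

Put $t_T=\sqrt T|\Delta|$. After passing to a subsequence, an error implies $\pm W_T\ge t_T-\sqrt T|b|$ with a fixed sign. If $t_T\to\infty$, the Chebyshev and Markov inequalities bound the scaled regret by
$$4\mathbb EW_T^2/t_T+2\sqrt T\,\mathbb E|b|\to0.$$
The case $t_T\to0$ is trivial. We may thus assume $t_T\to t\in(0,\infty)$.

*Step 4: the limit law.* Let $M$ be the largest absolute endpoint of $I_1$ and $I_2$. The largest squared pilot noise has expectation at most $4k$, so $M=O_P(\sqrt k)=o_P(\sqrt T)$. With probability tending to one, the quantities $|\hat w_1-w_1|$, $\sqrt T|b|$, and $M/\sqrt T$ are therefore all below some deterministic sequence tending to zero. It suffices to bound the conditional error probability along an arbitrary sequence of such pilots.

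Along this sequence, $\sqrt Tw_a/n_a=(1+o(1))/\sqrt T$ and
$$\sup_x|f_a(x)-\hat\rho x|\le4M=o(\sqrt T).\tag{4}$$
Let $D_j=\{|\varepsilon|>\sqrt T/j\}$. Pass to a subsequence along which $\mathbb E[\varepsilon^2;D_j]\to\tau_j$ for every $j\ge1$ and the measures in the triangular-array theorem converge vaguely. Then $W_T$ converges in law to $\alpha G+J$. Put $\tau=\lim_j\tau_j\in[0,1]$ and $\beta^2=\operatorname{Var}J$.

By (4), $\mathbb E[f_a^2;D_j]\to\rho^2\tau_j$. For large $T$, a summand of $W_T$ can exceed $2/j$ in absolute value only on $D_j$. Hence $\beta^2\le\rho^2\tau$.

Given $D_j^c$, the variance of $f_a$ is at most that of $\varepsilon$, by the Lipschitz property. Also $|\mathbb E[f_a;D_j^c]|=|\mathbb E[f_a;D_j]|\le\sqrt{\mathbb P(D_j)}\to0$. Hence $\mathbb E[f_a^2;D_j^c]\le1-\tau_j+o(1)$, and
$$\alpha^2+\beta^2\le1-\tau+\rho^2\tau.$$
Combining the two bounds,
$$c_G^2\alpha^2+c_P^2\beta^2=c_G^2(\alpha^2+\beta^2)+(c_P^2-c_G^2)\beta^2\le(1-\tau)c_G^2+\tau c_P^2\rho^2\le C^*(w)^2.$$
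By the portmanteau theorem, the limit superior of the scaled conditional regret is at most $t\,\mathbb P(\alpha G\pm J\ge t)$. Lemma 4.3 bounds this by $C^*(w)$. ∎

## 5 Proof of the tail inequality

We split the proof of Lemma 4.3 according to $\alpha/\beta$, omitting the trivial case $\alpha=\beta=0$. Only the last case uses infinite divisibility. Note that $c_G<0.17$ and $c_P^2=0.18393\ldots$

### 5.1 The case $\alpha\ge0.8\beta$

For $h>0$ and real $x$, we claim that
$$\Phi(x-h)\le\Phi(-h)+x\varphi(h)+\frac{x^2}{4h}.\tag{5}$$
For $h\le2$, this follows from $\Phi''\le\varphi(1)<1/4$.

For $h>2$, differentiating shows that it suffices for $D(v)=\varphi(v)-\varphi(h)-(h-v)/(2h)$ to be nonpositive for $v\le h$ and nonnegative for $v\ge h$. We have $D<0$ on $(-\infty,1]$, because $\varphi<1/2$ everywhere and $\varphi(v)<1/2-v/4$ on $[0,1]$. On $[1,\infty)$, $D$ is convex and $D(h)=0$. This proves (5).

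Substitute $x=J/\alpha$ and $h=t/\alpha$, and take expectations:
$$t\,\mathbb P(\alpha G+J\ge t)\le c_G\alpha+\frac{\beta^2}{4\alpha}.$$
The square of the right side is $c_G^2\alpha^2+\beta^2\{c_G/2+\beta^2/(16\alpha^2)\}$, and the term in braces is below $0.183<c_P^2$.

### 5.2 The case $0.1\beta\le\alpha\le0.8\beta$

Put
$$\xi=\frac{J-t}\alpha,\qquad q=\frac{2c_P\alpha}\beta\in[0.085,0.69],\qquad p_0=\sqrt{c_P^2-0.17q}>\frac14.$$
Since $\mathbb EJ=0$, the arithmetic–geometric mean inequality gives
$$\begin{aligned}t\,\mathbb P(\alpha G+J\ge t)&=\mathbb E[J(\Phi(\xi)-p_0)]-\alpha\mathbb E[\xi\Phi(\xi)]\\&\le\frac{c_P\beta}2+\frac\beta{2c_P}\mathbb E\big[(\Phi(\xi)-p_0)^2-q\xi\Phi(\xi)\big].\end{aligned}$$
We show that the last integrand is at most $p_0^2+0.17q=c_P^2$, which gives the bound $c_P\beta$.

For $\xi\le0$, use $(\Phi(\xi)-p_0)^2\le p_0^2$ and $-\xi\Phi(\xi)\le c_G$. For $\xi\ge0$, it suffices that
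$$\Phi(\xi)\le2p_0+q(\xi+0.17).$$
The right side is concave in $q$, so we check the endpoints. At $q=0.085$, it exceeds $0.83+0.085\xi$, while $\max_{\xi\ge0}\{\Phi(\xi)-0.085\xi\}<0.82$. At $q=0.69$, it exceeds $1/2+0.69\xi\ge\Phi(\xi)$.

### 5.3 The case $\alpha<0.1\beta$

*Step 1: an extremal law.* Suppose the lemma is false. Put $\kappa=c_G^2/c_P^2<1$, and maximize $t\,\mathbb P(\alpha G+J\ge t)$ over all $t,\alpha,J$ as in the lemma with $\kappa\alpha^2+\beta^2\le1$. The supremum exceeds $c_P$.

The supremum is attained. Along a maximizing sequence, $t$ is bounded by Chebyshev's inequality and the laws of $J$ are tight. Their weak limits are centered and infinitely divisible, variance is lower semicontinuous, and the objective is upper semicontinuous.

At a maximizer, $\kappa\alpha^2+\beta^2=1$ by scaling. Moreover, $J$ has no Gaussian part, since moving that part into $\alpha G$ would slacken the constraint. By Sections 5.1 and 5.2, $\alpha<0.1\beta$.

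Let $\nu$ be the Lévy measure of $J$, and write
$$S=\alpha G+J,\qquad Z=S-t,\qquad p=\mathbb P(Z\ge0),\qquad m_j=\mathbb E[Z^j\mid Z\ge0],$$
$$K=\alpha^2\delta_0+x^2\nu(dx),\qquad V=K(\mathbb R)=\alpha^2+\beta^2\in[1,1.01].$$
We have $tp>c_P$. We will prove $p\le e^{-t^2}$, which contradicts the definition of $c_P$.

*Step 2: first-order conditions.* Put $H(x)=\mathbb P(Z+x\ge0)/p$. Let $\chi$ be a finite measure with compact support in $\mathbb R\setminus\{0\}$. Replace $\nu$ by $\nu+s\chi$ and $t$ by $t-s\int x\,d\chi$. This convolves the law of $Z$ with the convolution exponential of $s(\chi-\chi(\mathbb R)\delta_0)$. The perturbation is allowed for small $s>0$, and also for small $s<0$ if $\chi\le\nu$.

At $s=0$, the logarithmic derivative of the scale-invariant objective $tp/\sqrt{\kappa\alpha^2+\beta^2}$ is
$$\int\{H(x)-Q(x)\}\,\chi(dx),\qquad Q(x)=1+\frac xt+\frac{x^2}2.$$
Therefore
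$$H\le Q\ \text{ everywhere},\qquad H=Q\quad\nu\text{-almost everywhere}.\tag{6}$$
If $\alpha>0$, then $H$ is smooth, and (6) also gives $H'(0)=1/t$.

Write $z=1+tx$ and $\delta=1-1/(2t^2)$, so that $Q=\delta+(1-\delta)z^2$. From $0\le H(-1/t)\le\delta$ we get $\delta\ge0$. Since $H$ is nondecreasing, (6) forces $z\ge0$ $\nu$-almost everywhere. Define
$$\zeta=\min\{1,\operatorname{ess\,inf}_\nu z\},\qquad Q_*=\delta+(1-\delta)\zeta^2.$$
Markov's inequality gives $m_j\ge y^jH(-y)$ for $y>0$. If $\zeta<1$, let $y$ approach $(1-\zeta)/t$ through points where $H(-y)=Q(-y)$. In all cases,
$$tm_1\ge(1-\zeta)Q_*,\qquad t^2m_2\ge(1-\zeta)^2Q_*.\tag{7}$$

*Step 3: two covariance identities.* Mecke's formula (Last and Penrose, 2017, Theorem 4.1) gives, for nonnegative or integrable $g$,
$$\mathbb E\sum_{\text{jumps }x}g(x,Z)=\int\mathbb E\,g(x,Z+x)\,\nu(dx).$$
Together with Gaussian integration by parts, it yields
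$$\mathbb E[Sf(Z)]=\alpha^2\frac d{dx}\mathbb Ef(Z+x)\Big|_{x=0}+\int x\{\mathbb Ef(Z+x)-\mathbb Ef(Z)\}\,\nu(dx)$$
for $f(v)=\mathbf 1\{v\ge0\}$ and $f(v)=v_+$. The first term is absent if $\alpha=0$. To justify the formula, apply it to jumps with $|x|>\epsilon$ and let $\epsilon\to0$. The compensated sum of the other jumps tends to zero in $L^2$, and the integral converges by (6) or by the Lipschitz property.

For the indicator, (6) gives $t+m_1=V/t+\frac12\int x\,dK$, that is,
$$\int z\,dK=2t^2+2tm_1-V.\tag{8}$$
For $f(v)=v_+$, the integrand is $px\int_0^xH(u)\,du\ge px^2\min\{1,H(x)\}$. Hence
$$tm_1+m_2\ge VQ_*\ge Q_*.\tag{9}$$

*Step 4: locating the maximizer.* Since $\mathbb ES=0$, the Cauchy–Schwarz inequality on $\{Z<0\}$ gives
$$V\ge p(t^2+2tm_1+m_2)+\frac{p^2(t+m_1)^2}{1-p}.$$
Put $\Lambda=(1+p)/(1-p)$. Dropping the $m_1^2$ term and using (7), (9), and $tp>c_P$, we obtain
$$Q_*\{1+\Lambda(1-\zeta)\}\le Q_*+\Lambda tm_1\le\Sigma(p):=\frac1p\Big(1.01-\frac{c_P^2}{p(1-p)}\Big).\tag{10}$$
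The inequality $tp>c_P$ can also be written as $p>\sqrt{(1-\delta)/e}$.

Nonnegativity of $\Sigma(p)$ implies $p>0.2$. We have $\Sigma<0.7$ everywhere, because $\max_{0\le p\le1}p(1-p)(1.01-0.7p)<0.176$. For $p\ge1/2$, $\Sigma$ is decreasing wherever it is nonnegative.

If $\delta\ge\delta_0$ and $\Lambda\ge\Lambda_0$, the left side of (10) is at least
$$\Gamma=\min_{0\le v\le1}\{\delta_0+(1-\delta_0)v^2\}\{1+\Lambda_0(1-v)\}.$$
We apply this three times. In each row below, the minimum of the cubic occurs at its smaller critical point and exceeds the bound on $\Sigma$. Hence $\delta<\delta_0$, which gives the next bound on $p$.

| Known | $\Lambda_0$ | $\Sigma(p)<$ | $\delta_0$ | $\Gamma>$ | Conclusion |
|---|---|---|---|---|---|
| $p>0.2$ | 1.5 | 0.70 | 0.32 | 0.76 | $p>0.5$ |
| $p>0.5$ | 3 | 0.55 | 0.15 | 0.58 | $p>0.559$ |
| $p>0.559$ | 3.5 | 0.48 | 1/9 | 0.49 | $p>0.571$ |

Thus $\delta<1/9$ and $t<3/4$. The last row and (10) give $3.5\,tm_1\le0.48$ and $\zeta^2(4.5-3.5\zeta)\le0.48$, so $\zeta\le0.4$.

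Now $Q_*\ge\delta(1+8\zeta^2)$. The function $(1+8v^2)(1-v)^2$ has derivative $-2(1-v)(4v-1)^2\le0$ on $[0,1]$ and equals $0.8208$ at $v=0.4$. With $u=2tm_1$, (7) therefore yields
$$1.2\delta\le u\le0.275,\qquad t^2m_2\ge0.82\delta.\tag{11}$$
Finally, $Q=H\le1/p$ gives $z^2\le1+2t^2(1/p-1)$. Hence $0\le z\le1.36$ $K$-almost everywhere. In particular, the jumps are bounded and $S$ has all exponential moments.

*Step 5: a Chernoff bound with large negative jumps removed.* Let $y_0=3/(4t)>1$, and let $N$ count the jumps $x\le-y_0$. Their total intensity is at most $\beta^2/y_0^2\le1$. Since $\mathbf 1\{N=0\}\ge1-N$, Mecke's formula gives
$$\begin{aligned}\mathbb E[e^{2tZ};N=0]&\ge\mathbb E[e^{2tZ};Z\ge0]-\int_{x\le-y_0}\mathbb E[e^{2t(Z+x)};Z+x\ge0]\,\nu(dx)\\&\ge\mathbb E\big[e^{2tZ}(1-e^{-3/2}\mathbf 1\{Z\ge y_0\});Z\ge0\big]\\&\ge\mathbb E[(1+tZ)^2;Z\ge0]=p(1+u+t^2m_2).\end{aligned}\tag{12}$$
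The last inequality holds because $e^{-v}(1+v/2)^2$ decreases from one on $[0,\infty)$ and is below $1-e^{-3/2}$ at $v=3/2$.

The left side of (12) equals $\exp(-2t^2+t^2\int\psi(z)\,dK)$, where
$$\psi(z)=\begin{cases}\dfrac{2(1-z)-1}{(1-z)^2},&z\le1/4,\\[2ex]\dfrac{e^{2(z-1)}-1-2(z-1)}{(z-1)^2},&z>1/4,\end{cases}$$
and $\psi(1)=2$. The first branch is at most one. The second is convex, since it equals $4\int_0^1(1-v)e^{2v(z-1)}dv$. It is below $1.29$ at $z=1/4$ and below $2.59$ at $z=1.36$. Hence $\psi(z)\le1+1.2z$ on $[0,1.36]$.

Use (8), $V\ge1$, and $2t^2-1=2t^2\delta\le9\delta/8$ in (12):
$$\begin{aligned}\log p+\log(1+u+t^2m_2)&\le-t^2+1.2t^2(2t^2-1+u)\\&\le-t^2+0.675u+0.76\delta.\end{aligned}$$
By (11), $u+0.82\delta\le0.37$, and $\log(1+v)\ge0.85v$ on $[0,0.37]$. Therefore
$$\log(1+u+t^2m_2)\ge0.85u+0.697\delta\ge0.675u+0.76\delta,$$
where the last step uses $u\ge1.2\delta$. We conclude that $p\le e^{-t^2}$, the required contradiction. ∎

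## 6 Sample means and degenerate noise

We first show that the correct allocation alone is not enough.

**Proposition 6.1.** Let $\pi^{\mathrm{SM}}$ know the Neyman ratio, draw arm $a$ for a fixed number $w_aT+O(1)$ of rounds, and recommend the larger sample mean. Then $R(\pi^{\mathrm{SM}},\sigma)>C^*(\sigma)$ for every $\sigma$.

*Proof.* Assume $\sigma=w$ and $\rho\ge0$, and use the noise (1). As $T\to\infty$ and then $s\to0$, the error $\sqrt T(\bar Y_1-\bar Y_2-\Delta)$ converges in law to
$$\pm\big\{\sqrt2(N_1-N_2)-\rho/\sqrt2\big\},$$
where the $N_a\sim\mathrm{Poisson}(w_a/2)$ are independent.

With the minus sign, the limit is at least $\rho/\sqrt2$ when $N_1=0$. For $\rho>0$, taking $-\sqrt T\Delta$ just below this value gives
$$R\ge\rho e^{-w_1/2}/\sqrt2>c_P\rho.$$
With the plus sign, the limit is at least $(2-\rho)/\sqrt2$ when $N_1\ge1$ and $N_2=0$. Hence
$$R\ge\frac{2-\rho}{\sqrt2}(e^{-1/4}-e^{-1/2}),$$
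which exceeds $0.19>c_G$ for $\rho\le0.4$. Since $c_G/c_P<0.4$, the two bounds cover all ratios. ∎

For equal variances, the last bound exceeds $0.243$, and $(0.243/c_G)^2>2$. A balanced trial analyzed by sample means thus needs, asymptotically, more than twice the budget of $\pi^{\mathrm{PT}}$ for the same worst-case regret.

Next, the restriction on $\mathbb E|\varepsilon|$ in Theorem 4.1(a) cannot be removed. The laws used below have $\mathbb E|\varepsilon|\sim\sqrt{2/T}$.

**Proposition 6.2.** If $\eta_T=0$, no single algorithm satisfies $R(\pi,\sigma)\le C^*(\sigma)$ for all $\sigma$.

*Proof.* Suppose $\pi$ does. Use the noise (1) with $s=0$. Call a round with $B=1$ a jump, and call an arm's outcome when $B=0$ its base value. For small $\gamma>0$, fix the base values $\sqrt{\gamma/T}$ for arm 1 and $0$ for arm 2.

With standard deviations $(\gamma,\gamma)$ and either sign of the noise, arm 1 is better by $\sqrt{\gamma/T}$. It is therefore recommended with probability at least $1-O(\sqrt\gamma)$ for large $T$.

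When no jump occurs, some arm $j$ is drawn at least $T/2$ times in expectation. Pass to a subsequence on which $j$ is fixed. Let $E$ be the event that either there is no jump, or there is exactly one and it falls on arm $j$. For either sign,
$$\mathbb P(E)\ge(1-q)^T+\tfrac T2q(1-q)^{T-1}\to\tfrac54e^{-1/2}.$$

Raise the standard deviation of the other arm to one, keeping the base values. Choose the sign of the noise so that arm 2 becomes best. The gap is then $(1/\sqrt2-O(\sqrt\gamma))/\sqrt T$. On $E$, the data are unchanged, so the scaled regret is at least $\frac54c_P-O(\sqrt\gamma)$. For small $\gamma$, this exceeds $C^*(1,\gamma)=C^*(\gamma,1)\le c_P$, a contradiction. ∎

## 7 Conclusion

We determined the minimax simple regret in two-armed location-shift models whose arms share an unknown noise shape. The Gaussian constant holds uniformly over shapes exactly up to the standard deviation ratio $2.31\ldots$, and beyond it the constant is $|\sigma_1-\sigma_2|/\sqrt{2e}$. The Neyman allocation is optimal in both regimes when the recommendation pools the tails of the two arms.

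The exact value concerns algorithms that do not know the overall scale of the outcomes. When both variances are known, Theorems 3.3 and 4.1 show that the Gaussian constant is attainable for ratios up to $2.31$ and unattainable above $8.65$. The exact threshold in that setting remains open.

## References

- Adusumilli, K. (2022). Neyman allocation is minimax optimal for best arm identification with two arms. arXiv:2204.05527.
- Athey, S., Bickel, P. J., Chen, A., Imbens, G. W., and Pollmann, M. (2023). Semi-parametric estimation of treatment effects in randomised experiments. *Journal of the Royal Statistical Society B*, 85.
- Bahadur, R. R., and Savage, L. J. (1956). The nonexistence of certain statistical procedures in nonparametric problems. *Annals of Mathematical Statistics*, 27.
- Billingsley, P. (1995). *Probability and Measure*, 3rd ed. Wiley.
- Chernoff, H., and Savage, I. R. (1958). Asymptotic normality and efficiency of certain nonparametric test statistics. *Annals of Mathematical Statistics*, 29.
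- Devroye, L., Lerasle, M., Lugosi, G., and Oliveira, R. I. (2016). Sub-Gaussian mean estimators. *Annals of Statistics*, 44.
- Hirano, K., and Porter, J. R. (2009). Asymptotics for statistical treatment rules. *Econometrica*, 77.
- Kato, M. (2024). Minimax optimal simple regret in two-armed best-arm identification. arXiv:2412.17753.
- Last, G., and Penrose, M. (2017). *Lectures on the Poisson Process*. Cambridge University Press.
- Li, Z., and Prokhorov, A. (2024). Improved semi-parametric bounds for tail probability and expected loss: theory and applications. arXiv:2404.02400.
- Pinelis, I. (2015). Exact Rosenthal-type bounds. *Annals of Probability*, 43.
- Stone, C. J. (1975). Adaptive maximum likelihood estimators of a location parameter. *Annals of Statistics*, 3.
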